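\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{formal}{Theorem 2}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathsf N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Emergence of Linear Truth Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ravfogel et al.\ showed that three gradient steps give a one-layer transformer
a value matrix of a special block form, and that layer normalization turns this
form into a linear encoding of truth. We give a short proof of their training
theorem, with the same algorithm, step size and entrywise $O(1/N)$ error, where
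$N$ is the number of facts. On matrices that treat all facts alike, the loss
minus $\log(2N)$ is a smooth function of $1/N$ and of a fixed number of
coefficients. Setting $1/N=0$ leaves an explicit quotient, and training is
gradient ascent on it. We also reprove the separation theorem, determine its
exact margin, which corrects the published constant, and show that the trained
matrix itself separates true from false statements.
\end{abstract}

\section{Introduction}

A linear probe on the hidden states of a language model can often tell true
statements from false ones \citep{burns,marks}. \citet{ravfogel} give an account
of this in a one-layer transformer. A subject writes its memorized attribute
into the residual stream, and the correct attribute partly erases it. True
statements therefore have shorter hidden states, and normalization makes the
difference linearly readable.

The substantial step is to show that \emph{training} produces this cancellation.
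This is their Theorem~3, the main subject of this note. Its proof expands a
matrix gradient at each of three iterates, separately for true and false
sequences. It carries entrywise error terms through the norm, the Jacobian of
the normalization, the softmax and the expectation.

We take the large-vocabulary limit of the \emph{loss}, once, and differentiate
afterwards. The loss of a sequence depends only on which of its tokens refer to
the same fact, and it is an explicit smooth function of $\eps=1/N$, up to an
additive $\log N$. At $\eps=0$ the softmax denominator is constant, accidental
repetitions have weight zero, and false sequences contribute nothing. What
remains is the correct logit on one true sequence. A single use of the mean
value theorem replaces the error estimates, and the only derivatives we compute
are those of two scalar functions. No result of the original paper is used.

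\section{Related work}

The model and the two theorems reproved here are due to \citet{ravfogel}, whose
proof of the training theorem is the only one we know. Analyzing a transformer
through a few gradient steps that build associative memories follows
\citet{bietti}.

Our tools have been used elsewhere. That the gradient of an invariant function
at a symmetric point is symmetric is classical \citep{palais}. \citet{musat} and
\citet{ma} use relabeling of tokens in this way to confine transformer training
to a few coordinates. \citet{arjevani} restrict a shallow network to a symmetric
subspace and treat its width as a real parameter in order to study critical
points. Our contribution is to combine these ideas for the truth model, where
they reduce the dynamics to the potentials in Eq.~\eqref{eq:phi-block}.

For separation we keep both ideas of \citet{ravfogel}: the four-point XOR
obstruction \citep{minsky}, and reading the inverse norm off a constant
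coordinate. That normalization can solve XOR was also noted by \citet{ni}.

\section{Data Generating Process}

There are $N\ge2$ subjects $x\in[N]$, there are $N$ attributes
$y\in\{N+1,\dots,2N\}$, and a bijection $g$ sends each subject to its correct
attribute. We call the pair $(i,g(i))$ \emph{fact} $i$. Fix $\rho\in(0,1]$. To
generate $z_{1:4}=(x,y,x',y')$, draw uniform subjects $x,x'$ and a bit
$T\sim\mathrm{Ber}(\rho)$, all independently.
\begin{itemize}
\item \textsc{True} ($T=1$): the attributes are $y=g(x)$ and $y'=g(x')$.
\item \textsc{False} ($T=0$): the attributes are fresh independent uniform draws.
\end{itemize}

\section{Analysis of the Toy Model}

\paragraph{Setup.}
The embeddings $e_z$, the unembeddings $u_z$ ($z\in[2N]$) and the positional
embeddings $p_1,p_2,p_3$ are the standard basis vectors of $\R^{4N+3}$. With
value matrix $W$ and uniform causal attention, the hidden state at position $t$
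is
\begin{equation}\label{eq:model}
 v=e_{z_t}+p_t+\frac1t\sum_{s=1}^tW(e_{z_s}+p_s).
\end{equation}
Its normalization is $\N(v)=v/\norm v$, and the loss at position $t$ is
\[
 L_t(W)=\mathbb E\Big[\log\sum_{z=1}^{2N}\exp\inner{u_z,\N(v)}
        -\inner{u_{z_{t+1}},\N(v)}\Big].
\]
The model \emph{without positional embeddings} omits all the $p_t$ and lives in
$\R^{4N}$.

\paragraph{Structure of the value matrix.}
The block form identified by \citet{ravfogel} is
\begin{gather}
 We_x=-\alpha_1e_x+\beta_1u_{g(x)},\qquad
 We_y=\alpha_2e_{g^{-1}(y)}-\beta_2u_y,\label{eq:block}\\
 Wp_t=(-1)^{t+1}\gamma_t\Big(\sum_yu_y-\sum_xu_x\Big).\label{eq:pos}
\end{gather}

\paragraph{Linear separation.}
Call a pair $(x,y)$ true if $y=g(x)$, and false otherwise. The margin of a
separating hyperplane is its distance to the nearest point. The following is
Theorem~2 of \citet{ravfogel}, with the margin corrected.

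\begin{theorem}[Linear truth direction]\label{thm:sep}
Let $W$ satisfy Eqs.~\eqref{eq:block}--\eqref{eq:pos}, and let $v$ be the hidden
state at the $y$ token.
\begin{enumerate}
\item No hyperplane separates the vectors $v$ of true pairs from those of false
pairs.
\item If $\alpha_1\alpha_2+\beta_1\beta_2\ne0$, some hyperplane separates the
vectors $\N(v)$. If in addition $\alpha_1=\alpha_2=\alpha$,
$\beta_1=\beta_2=\beta$ and $\gamma_1=\gamma_2$, the largest margin is exactly
\begin{equation}\label{eq:margin}
 \frac{\sqrt{1+1/N}}{2\sqrt2}
 \bigg(1-\frac1{\sqrt{1+(\alpha^2+\beta^2)/4}}\bigg).
\end{equation}
\end{enumerate}
\end{theorem}
Appendix~\ref{app:sep} contains the proof and explains the correction.

\paragraph{Training dynamics.}
The main result, Theorem~3 of \citet{ravfogel}, says that the block form is
learned.

\begin{theorem}[Sequential gradient learning; informal]\label{thm:main}
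Without positional embeddings, start at $W=0$ and take gradient steps of size
$N/\rho$ on $L_1$, on $L_1$ again, and on $L_3$. The resulting matrix $W_3$
satisfies Eq.~\eqref{eq:block} with positive constants
$\alpha_1,\alpha_2,\beta_1,\beta_2$, up to $O(1/N)$ in each entry.
\end{theorem}

The formal statement and its proof are in Appendix~\ref{app:dyn}. We show that a
descent step on $L_t$ is, up to $O(1/N)$, a unit ascent step on a potential
$\Phi_t$ that depends on neither $N$ nor $\rho$. On matrices of the form
\eqref{eq:block},
\begin{equation}\label{eq:phi-block}
 \Phi_1=\frac{\beta_1}{\sqrt{(1-\alpha_1)^2+\beta_1^2}},\qquad
 \Phi_3=\frac{\beta_1}
 {\sqrt{(3-\alpha_1)^2+\beta_1^2+(\alpha_1-\alpha_2)^2+(\beta_1-\beta_2)^2}}.
\end{equation}
The order of learning is visible in these formulas. The first step raises the
numerator $\beta_1$, which is memorization. The second also raises $\alpha_1$,
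to shrink the denominator. The third pulls $(\alpha_2,\beta_2)$ towards
$(\alpha_1,\beta_1)$, which is the cancellation on true pairs.

Theorem~\ref{thm:sep} does not apply directly to $W_3$, which has error terms and
no positional coordinate. The symmetry used in our proof closes this gap
(Appendix~\ref{app:cor}).

\begin{corollary}[Separation after training]\label{cor}
For all large $N$, the normalized hidden states that $W_3$ produces at the $y$
token are linearly separable into true and false pairs.
\end{corollary}

\section{Discussion and Limitations}

Like the original theorem, Theorem~\ref{thm:main} concerns population gradients,
uniform attention, fixed $\rho$, and Euclidean normalization with a softmax at
unit temperature. The experiments of \citet{ravfogel} use an inverse temperature
of order $\sqrt N$, which neither proof covers. Our argument needs the facts to
be interchangeable, so it does not apply as written to minibatches or to unequal
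fact frequencies. We do not revisit their Theorem~1, which evaluates logit gaps
for a given block matrix and plays no role in the other two results.

\section{Conclusion}

For a large vocabulary, the three training steps of the toy model are gradient
ascent on the correct logit of a single true sequence. The attribute block
enters that logit only through the norm of the context. It therefore learns to
cancel the subject block, and this yields the truth direction.

\appendix
\section{Theoretical analysis}

We group coordinates by fact. Let $f_1,\dots,f_4$ and $\delta_1,\dots,\delta_N$
be the standard bases of $\R^4$ and $\R^N$, let $\one=\sum_i\delta_i$, and write
\[
 e_i=f_1\otimes\delta_i,\qquad e_{g(i)}=f_2\otimes\delta_i,\qquad
 u_i=f_3\otimes\delta_i,\qquad u_{g(i)}=f_4\otimes\delta_i.
\]

\subsection{Training dynamics}\label{app:dyn}

Here there are no positional embeddings. Put $\eps=1/N$ and
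$P=\eps\one\one^\top$. For $A,B\in\R^{4\times4}$ let
\[
 W(A,B)=A\otimes(I-P)+B\otimes P=A\otimes I+(B-A)\otimes P.
\]
These are the matrices whose $N\times N$ blocks each have a constant diagonal
and a constant off-diagonal. Equivalently, they are the matrices that commute
with every relabeling of the facts, that is, with $I_4\otimes\Pi$ for every
permutation matrix $\Pi$. Write $a=Af_1$ and $b=Af_2$, with coordinates
$a_k,b_k$, and define
\[
 \Phi_1(A)=\frac{a_4}{\norm{f_1+a}},\qquad
 \Phi_3(A)=\frac{a_4}{\sqrt{\norm{3f_1+a}^2+\norm{a+b}^2}}.
\]

\begin{lemma}\label{lem}
Let $t\in\{1,3\}$, and let $K$ be a compact set of pairs $(A,B)$ with
$a_1,b_1>-1$. For large $N$, a gradient step of size $N/\rho$ on $L_t$ sends
$W(A,B)$ to $W(A^+,B^+)$, where, uniformly on $K$,
\[
 A^+=A+\nabla\Phi_t(A)+O(1/N),\qquad B^+=B+O(1).
\]
\end{lemma}

\begin{proof}
\emph{The loss is smooth in $\eps$.}
Let $i_s$ be the fact to which the token $z_s$ belongs. The \emph{pattern} of a
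sequence records which of $i_1,\dots,i_4$ are equal. Since $W(A,B)$ commutes
with relabelings, the loss $\ell$ of a sequence depends only on its pattern. Fix
a representative of each pattern with all $i_s\le4$. Its hidden state is
$v=\sum_{j=1}^N(c_j+\eps h)\otimes\delta_j$, where, with
$(\tau_1,\tau_2,\tau_3)=(1,2,1)$,
\[
 c_j=1_{\{j=i_t\}}f_1+\frac1t\sum_{s\le t}1_{\{j=i_s\}}Af_{\tau_s},\qquad
 h=\frac1t\sum_{s\le t}(B-A)f_{\tau_s}.
\]
Put $r=\norm v$, and $E(w)=\exp(w_3)+\exp(w_4)$ for $w\in\R^4$. As $c_j=0$ for
the $N-4$ indices $j>4$,
\begin{align*}
 r^2&=\sum_{j\le4}\norm{c_j+\eps h}^2+(1-4\eps)\,\eps\norm h^2,\\
 \ell-\log N&=\log\bigg[\eps\sum_{j\le4}E\Big(\frac{c_j+\eps h}r\Big)
      +(1-4\eps)E\Big(\frac{\eps h}r\Big)\bigg]
      -\frac{\inner{f_4,c_{i_{t+1}}+\eps h}}r.
\end{align*}
The right-hand sides involve $N$ only through $\eps$, which we now regard as a
real variable. At $\eps=0$ we have $r\ge\inner{f_1,c_{i_t}}>0$, because
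$a_1,b_1>-1$. So they are smooth in $(A,B,\eps)$ near $K\times\{0\}$. The
probability of each pattern is a polynomial in $\eps$. Indeed, given $T$ there
are $k=2$ or $k=4$ independent uniform indices, and they realize a given
partition into $m$ classes with probability
$\eps^{k-m}\prod_{l=0}^{m-1}(1-l\eps)$.

\emph{Its value at $\eps=0$.}
The square bracket equals $2$, so
$\ell-\log(2N)$ becomes $-\inner{f_4,c_{i_{t+1}}}/r$. Only two patterns can have
nonzero weight.
\begin{itemize}
\item All indices are distinct, with weight $1-\rho$. Then $c_{i_{t+1}}=0$.
\item $i_1=i_2\ne i_3=i_4$, with weight $\rho$. For $t=1$ we have
$c_{i_2}=f_1+a$. For $t=3$ we have $c_{i_4}=f_1+a/3$ and $c_{i_1}=(a+b)/3$. The
other $c_j$ vanish, so $\inner{f_4,c_{i_{t+1}}}/r=\Phi_t(A)$.
\end{itemize}
Summing over the finitely many patterns gives
\begin{equation}\label{eq:loss}
 L_t(W(A,B))=\log(2N)-\rho\,\Phi_t(A)+R(A,B,1/N),
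\end{equation}
where the function $R$ does not depend on $N$, is smooth near $K\times\{0\}$,
and vanishes identically at $\eps=0$. Hence $\partial_AR$ and $\partial_BR$ also
vanish at $\eps=0$. By the mean value theorem they are $O(\eps)$, uniformly
on $K$.

\emph{The gradient.}
For large $N$ all hidden states are nonzero, so $L_t$ is differentiable at
$W(A,B)$. A relabeling $Q$ is orthogonal and preserves the data distribution, so
$L_t(QWQ^\top)=L_t(W)$ for all $W$. The full gradient at $W(A,B)$ therefore
commutes with every $Q$, and so equals some $W(G,H)$. Since $I-P$ and $P$ are
complementary orthogonal projections of ranks $N-1$ and $1$, the Frobenius inner
product satisfies
\[
 \inner{W(G,H),W(A',B')}=(N-1)\inner{G,A'}+\inner{H,B'}.
\]
Differentiating Eq.~\eqref{eq:loss} thus gives
$(N-1)G=-\rho\nabla\Phi_t(A)+O(1/N)$ and $H=O(1/N)$. Substituting into
$A^+=A-(N/\rho)G$ and $B^+=B-(N/\rho)H$ proves the lemma.
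\end{proof}

\begin{formal}[Sequential gradient learning]
Fix $\rho\in(0,1]$. Let $\eta=N/\rho$, $W_0=0$, and
\[
 W_1=W_0-\eta\nabla L_1(W_0),\quad
 W_2=W_1-\eta\nabla L_1(W_1),\quad
 W_3=W_2-\eta\nabla L_3(W_2).
\]
With the absolute constants $\alpha_1,\alpha_2,\beta_1,\beta_2>0$ of
Eq.~\eqref{eq:constants}, as $N\to\infty$,
\[
 W_3=\sum_x(\beta_1u_{g(x)}-\alpha_1e_x)e_x^\top
    +\sum_y(\alpha_2e_{g^{-1}(y)}-\beta_2u_y)e_y^\top+O_\infty(1/N),
\]
where $O_\infty(1/N)$ denotes a matrix whose largest entry in absolute value is
$O(1/N)$.
\end{formal}

\begin{proof}
Starting at $\bar A_0=0$, let $\bar A_1,\bar A_2,\bar A_3$ result from unit
ascent steps on $\Phi_1,\Phi_1,\Phi_3$. Only the columns $a$ and $b$ move, and
steps on $\Phi_1$ move only $a$, by
\[
 \nabla_a\Phi_1=\frac{f_4}{\norm{f_1+a}}-\frac{a_4(f_1+a)}{\norm{f_1+a}^3}.
\]

\textbf{Step 1.} At $a=0$ this is $f_4$, so $a$ becomes $f_4$.

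\textbf{Step 2.} At $a=f_4$ it is $\lambda(f_4-f_1)$ with
$\lambda=1/(2\sqrt2)$. So $a$ becomes $-\lambda f_1+\mu f_4$, with
$\mu=1+\lambda$.

\textbf{Step 3.} At this $a$ and $b=0$, the denominator of $\Phi_3$ is
$D=\sqrt{(3-\lambda)^2+\lambda^2+2\mu^2}$. With $\kappa=\mu/D^3$,
\[
 \nabla_a\Phi_3=f_4/D-\kappa(3f_1+2a),\qquad \nabla_b\Phi_3=-\kappa a.
\]
So $a$ becomes $-\alpha_1f_1+\beta_1f_4$ and $b$ becomes
$\alpha_2f_1-\beta_2f_4$, where
\begin{equation}\label{eq:constants}
 \alpha_1=(1-2\kappa)\lambda+3\kappa,\quad
 \beta_1=(1-2\kappa)\mu+1/D,\quad
 \alpha_2=\kappa\lambda,\quad \beta_2=\kappa\mu.
\end{equation}
All four are positive, since $\mu<2<D$ gives $0<\kappa<1/4$.

By induction on $k\le3$, we have $W_k=W(A_k,B_k)$ with $A_k=\bar A_k+O(1/N)$ and
$B_k=O(1)$. Indeed, $\bar A_0,\bar A_1,\bar A_2$ have $a_1\ge-\lambda>-1$ and
$b_1=0$. So for large $N$ Lemma~\ref{lem} applies at each step, and
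$\nabla\Phi_t$ is Lipschitz near $\bar A_k$. Finally, the entries of $P$ equal
$1/N$, so
\[
 W_3=A_3\otimes I+(B_3-A_3)\otimes P=\bar A_3\otimes I+O_\infty(1/N).\qedhere
\]
\end{proof}

\paragraph{Comment: the constants.}
Numerically,
$(\alpha_1,\beta_1,\alpha_2,\beta_2)\approx(0.441,\,1.555,\,0.0135,\,0.0517)$.
The proof of \citet{ravfogel} arrives at other values. Its second step records
the coefficient of $e_xe_x^\top$ as $-1$ after computing it as $-\lambda$, and
its third step drops a multiple of $u_{g(x)}e_x^\top$. The block form and the
signs asserted by their theorem are unaffected.

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

Let $a=-\alpha_1f_1+\beta_1f_4$ and $b=\alpha_2f_1-\beta_2f_4$. The hidden state
of the pair $(i,g(j))$, which is true when $i=j$, is
\begin{equation}\label{eq:vij}
 v_{ij}=q+\tfrac12a\otimes\delta_i+(f_2+\tfrac12b)\otimes\delta_j,
\end{equation}
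where $q=p_2+\frac12(\gamma_1-\gamma_2)(f_4-f_3)\otimes\one$. Thus
$v_{11}+v_{22}=v_{12}+v_{21}$. The convex hulls of the two classes meet, which
proves the first item.

Since $q$ is fixed by relabelings, expanding the square gives
\begin{equation}\label{eq:norm}
 \norm{v_{ij}}^2=C+\inner{a,f_2+\tfrac12b}\,1_{\{i=j\}},
\end{equation}
with $C$ independent of $i,j$. The inner product equals
$-\frac12(\alpha_1\alpha_2+\beta_1\beta_2)$. When it is nonzero,
$\inner{p_2,\N(v_{ij})}=1/\norm{v_{ij}}$ takes one value on true pairs and
another on false pairs, so the classes are separable.

For equal coefficients,
$v_{ij}=p_2+e_{g(j)}+\frac12a\otimes(\delta_i-\delta_j)$. Its norm is
$r_T=\sqrt2$ on true pairs and $r_F=\sqrt{2+(\alpha^2+\beta^2)/2}$ on false
pairs. Its mean over either class is $w=p_2+\frac1N\sum_ye_y$, and
$\inner{w,v_{ij}}=\norm w^2=1+1/N$ for all $i,j$. After normalization, a
hyperplane with normal $w$ therefore attains the margin
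$\frac12\norm w(1/r_T-1/r_F)$, which is \eqref{eq:margin}. No hyperplane does
better, because this is half the distance between the normalized class means
$w/r_T$ and $w/r_F$. \qed

\paragraph{Comment: the published margin.}
\citet{ravfogel} state the lower bound
$\frac1{2\sqrt2}\big(1-(1+\alpha^2+\beta^2)^{-1/2}\big)$. Their computation of
the norms omits the attention weight $1/2$ in Eq.~\eqref{eq:model}, and the
bound fails as printed. For $\alpha=\beta=1$ it exceeds $0.149$, while the
optimum \eqref{eq:margin} is below $0.08$ for every $N\ge2$. Omitting that
weight amounts to doubling $\alpha$ and $\beta$, and then \eqref{eq:margin}
implies their bound.

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

Since $W_3=W(A_3,B_3)$ exactly, Eqs.~\eqref{eq:vij} and~\eqref{eq:norm} hold
with $a=A_3f_1$, $b=A_3f_2$ and
$q=\frac1{2N}(B_3-A_3)(f_1+f_2)\otimes\one$. The inner product in
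\eqref{eq:norm} is $-\frac12(\alpha_1\alpha_2+\beta_1\beta_2)+O(1/N)$, which is
negative for large $N$.

Negating the $e_y$ rows of $W$ changes neither the norm nor the logits at
positions $1$ and $3$. So when these rows are zero, the same rows of
$\nabla L_1$ and $\nabla L_3$ are zero, and hence they vanish in $W_3$. It
follows that $\inner{\sum_ye_y,v_{ij}}=1$. The probe
$\inner{\sum_ye_y,\N(v_{ij})}=1/\norm{v_{ij}}$ then separates true pairs from
false ones. \qed

\end{document}
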